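# Convergence Rates in the Nonparametric Cox Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized partial likelihood estimation of the relative risk is studied for iid counting processes with time dependent covariates. The covariates range over a smooth bounded domain in $\mathbb R^d$, with an at-risk density that is bounded above and below and Lipschitz in time. We give a short proof of the Sobolev norm convergence rates of O'Sullivan (1993), using convexity, one inequality for the score and a second moment calculation. Smoothness greater than $d/2$ suffices in place of $3d/2$, and the bound uniform in the smoothing parameter holds without its logarithmic factor. The stochastic bound holds in the $O_p$ sense, and with a fixed constant and probability tending to one when the smoothing parameter tends to zero. An example shows that this last restriction is necessary.

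*Key words and phrases.* Convexity, counting processes, penalized partial likelihood, smoothing parameter, Sobolev norms.

## 1. Introduction

In the nonparametric form of the Cox (1972) model, a subject with covariate path $x(\cdot)$ has hazard $\lambda_0(t)\exp\{\theta_0(x(t))\}$, where the baseline $\lambda_0$ and the relative risk function $\theta_0$ are unspecified. O'Sullivan (1993) found the rates at which a penalized partial likelihood estimator approaches $\theta_0$ in a range of Sobolev norms. Our purpose is to prove that theorem by a more direct route.

We work in the counting process setting of Andersen and Gill (1982). Subject $i$ contributes a counting process $N_i$, a predictable at-risk indicator $y_i$ with values in $\{0,1\}$, and a predictable covariate process $x_i$ with values in $X\subset\mathbb R^d$, all observed on $[0,1]$. Relative to the joint history of the $n$ subjects, $N_i$ has intensity

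$$\lambda_i(t)=y_i(t)e^{\theta_0(x_i(t))}\lambda_0(t).$$

Two standard properties of a bounded intensity will be used. For a predictable process $H$, nonnegative in the first identity and bounded in the second,

$$E\int H\,dN_i=E\int H\lambda_i\,dt,\qquad E\Big\{\int H\,(dN_i-\lambda_i\,dt)\Big\}^2=E\int H^2\lambda_i\,dt. \tag{1.1}$$

Time integrals are over $[0,1]$ unless limits are shown.

### 1.1. The penalized partial likelihood and the assumptions

Write $\xi(h)=\int h\,d\xi$ for a measure $\xi$ on $X$, and put $\bar N=n^{-1}\sum_i N_i$. The covariates of the subjects at risk, and the covariates at the event times, define the measures

$$Q_{nt}(h)=\frac1n\sum_{i=1}^n y_i(t)h(x_i(t)),\qquad \nu_n(h)=\frac1n\sum_{i=1}^n\int h(x_i(t))\,dN_i(t).$$

Let $Q_t$, $\nu$ and $F$ be the expectations of $Q_{nt}$, $\nu_n$ and $\bar N$. The negative log partial likelihood and its limit are

$$l_n(\theta)=\int\log Q_{nt}(e^\theta)\,d\bar N(t)-\nu_n(\theta),\qquad l(\theta)=\int\log Q_t(e^\theta)\,dF(t)-\nu(\theta). \tag{1.2}$$

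For $\mu>0$, let $\theta_{n\mu}$ and $\theta_\mu$ denote the minimizers of

$$l_{n\mu}=l_n+\mu J\qquad\text{and}\qquad l_\mu=l+\mu J$$

over a space $\Theta$, where $J$ is a roughness penalty. At $\mu=0$ we minimize $l$ over all bounded continuous functions with integral zero, since $\theta_0$ may lie outside $\Theta$.

#### 1.1.1. Assumptions

Fix a real number $m>d/2$ and set

$$\kappa=d/(2m),\qquad w(\omega)=(1+|\omega|^2)^m.$$

For $0\le b\le1$, let $\|h\|_b$ be the norm of the Sobolev space $W_2^{mb}(X)$. To be definite, $\|h\|_b^2$ is the least value of $\int w^b|\hat g|^2\,d\omega$ over extensions $g$ of $h$ to $\mathbb R^d$, where $\hat g$ is the unitary Fourier transform. These Hilbert norms increase with $b$, and $\|\cdot\|_0$ is the norm of $L_2(X)$.

**Assumption A** (Measurement model).

(i) The triples $(N_i,y_i,x_i)$ are iid.

(ii) $\lambda_0$ lies between two positive constants.

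(iii) $Q_t$ has a Lebesgue density $q(\cdot,t)$, with $k_1\le q\le k_2$ and $|\partial q/\partial t|\le k_2$ on $X\times[0,1]$ for positive constants $k_1,k_2$.

(iv) $X$ is a bounded domain with $C^\infty$ boundary.

**Assumption B** (Parameter space).

(i) $\Theta=\{\theta\in W_2^m(X):\int_X\theta=0\}$, with an inner product $\langle\cdot,\cdot\rangle$ whose norm is equivalent to $\|\cdot\|_1$.

(ii) $\int_X\theta_0=0$, and $\|\theta_0\|_p<\infty$ for some $p\in(\kappa,1]$.

(iii) $J(\theta)=\frac12\langle\theta,W\theta\rangle$ for a bounded, self-adjoint, nonnegative operator $W$, and $\langle\theta,W\theta\rangle+\|\theta\|_0^2$ is equivalent to $\|\theta\|_1^2$ on $\Theta$.

These are O'Sullivan's assumptions, except that he also requires $p>3\kappa$ and a simply connected $X$.

### 1.2. The convergence result

**Theorem 1.** *Let Assumptions A and B hold.*

(i) *There are $\mu_0\in(0,1)$ and $C<\infty$ such that $\theta_\mu$ exists and is unique for $0\le\mu\le\mu_0$, and*

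$$\|\theta_\mu-\theta_0\|_b^2\le C\mu^{p-b}\|\theta_0\|_p^2,\qquad 0<\mu\le\mu_0,\quad 0\le b\le p. \tag{1.3}$$

(ii) *Let $\mu_n\in(0,\mu_0]$ satisfy $n\mu_n^{\alpha+\kappa}\to\infty$ for some $\alpha\in(\kappa,p]$. With probability tending to one, $\theta_{n\mu}$ exists and is unique for all $\mu\in[\mu_n,\mu_0]$. Fix $b\in[0,1]$ and put*

$$Z_n(\mu)=\frac{\|\theta_{n\mu}-\theta_\mu\|_b^2}{n^{-1}\mu^{-(b+\kappa)}},$$

*with $Z_n(\mu)=\infty$ if existence or uniqueness fails. Then*

$$\sup_{\mu_n\le\mu\le\mu_0}Z_n(\mu)=O_p(1). \tag{1.4}$$

*Moreover, there is a constant $M$ such that, for every deterministic sequence $\eta_n\in[\mu_n,\mu_0]$ tending to zero,*

$$P\Big\{\sup_{\mu_n\le\mu\le\eta_n}Z_n(\mu)\le M\Big\}\to1. \tag{1.5}$$

The two parts are proved as Theorems 3.1 and 3.4.

### 1.3. Discussion and outline

We first check that Theorem 1 of O'Sullivan (1993) follows. Its first part is (1.3) for $b\le(p-\kappa)/2$. Its second part assumes

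$$\kappa<\alpha<(p-\kappa)/2,\qquad b\le\alpha,\qquad n\mu_n^{2(\alpha+\kappa)}\to\infty,\qquad \mu_n=O(n^{-\delta})\ \text{ for some }\delta>0,$$

and these conditions imply ours. Besides existence and uniqueness, it asserts two bounds for large $M$, with probability approaching one.

The first is $\sup_{[\mu_n,\mu_0]}Z_n\le M\log(1/\mu_n)$. This follows from (1.4) for every $M>0$, because $\log(1/\mu_n)\to\infty$.

The second is $Z_n(\mu_{*n})\le M$ for a deterministic sequence $\mu_{*n}\in[\mu_n,\mu_0]$. The original argument (Lemma 3.2 of that paper) gives this in the sense $Z_n(\mu_{*n})=O_p(1)$, which is contained in (1.4). Read literally, with one fixed $M$, the assertion follows from (1.5) whenever $\mu_{*n}\to0$. For all other sequences the literal reading is false in general, as Example A.1 shows.

Taking $\alpha<p$ and $\mu$ of order $n^{-2m/(2mp+d)}$ gives

$$\|\theta_{n\mu}-\theta_0\|_b^2=O_p\big(n^{-2m(p-b)/(2mp+d)}\big),\qquad 0\le b\le p.$$

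The original proof rests on the theory of Cox and O'Sullivan (1990). It uses eigenvalue asymptotics, estimates of second and third derivatives of the sample likelihood, two linearizations and a contraction mapping. None of these is needed here. Our main observation is that multiplication by $e^\theta$ is bounded, uniformly in $\mu$, in a scaled Sobolev norm of any order between $d/2$ and $m$. One random quantity, free of $\theta$, therefore controls the error in the score over a whole ball of parameters. Curvature then has to be bounded below only for the limit $l$, where this is immediate. The same quantity is monotone in $\mu$, which gives uniformity in the smoothing parameter.

Several ingredients come from earlier work. Scaled Sobolev norms, product inequalities for them, and the bounding of random sums by a Hilbert norm are used by Eggermont and LaRiccia (2006) for least squares splines. Kalogridis (2026) expresses the variance of regression M-estimators through the embedding constant that appears in Lemma 2.2(b). Convexity arguments for rates appear in Gu and Qiu (1993), in Huang, Kooperberg, Stone and Truong (2000) for unpenalized splines in the Cox model, and in Huang and Su (2021). Lemma 2.4 is of this type, but it needs no counterpart of the sample curvature condition of Huang and Su. Uniform convergence of gradients is a theme of Mei, Bai and Montanari (2018) and Foster, Sekhari and Sridharan (2018). The splitting of a squared error into a diagonal sum and a degenerate $U$-statistic is familiar from Hall (1984).

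Later results on the penalized partial likelihood include Du, Ma and Liang (2010) and, closest to the present setting, Underwood et al. (2025). Theorem 4 of the latter paper covers general kernels and gives exponential tail bounds, which we do not attempt. It concerns time independent covariates, a true function in the kernel space, a full norm penalty and one value of the smoothing parameter.

Section 2 contains the analytic part of the argument and Section 3 the error bounds. The Appendix verifies some standard Sobolev inequalities and gives the example. Apart from elementary analysis and probability, we quote only (1.1) and the Sobolev extension theorem.

## 2. Theoretical framework

Fix $\alpha\in(\kappa,p]$. The positive constants $c$ and $C$ may change from line to line. They may depend on the model (including $\theta_0$), on $\alpha$, and on a radius $R$ when one is specified. They never depend on $n$, $\mu$, $t$ or the sample. Functions in $W_2^{m\alpha}(X)$, among them $\theta_0$, are identified with their bounded continuous versions; see Lemma 2.2(b).

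### 2.1. Derivatives and convexity

By (1.1),

$$dF(t)=Q_t(e^{\theta_0})\lambda_0(t)\,dt,\qquad \nu(h)=\int Q_t(he^{\theta_0})\lambda_0(t)\,dt. \tag{2.1}$$

Also $E\int(1-y_i)\,dN_i=0$. Hence, outside a null set that we discard, $\bar y(t)=Q_{nt}(1)$ is positive at each of the finitely many jumps of $\bar N$.

Let $Q_t^\theta$ and $Q_{nt}^\theta$ be the probability measures proportional to $e^\theta dQ_t$ and $e^\theta dQ_{nt}$. For bounded $\theta,g,h$, differentiation of (1.2) gives

$$Dl(\theta)h=\int Q_t^\theta(h)\,dF-\nu(h),\qquad D^2l(\theta)gh=\int\operatorname{Cov}_{Q_t^\theta}(g,h)\,dF. \tag{2.2}$$

The same formulas hold for $l_n$, with $Q_{nt}^\theta$, $\bar N$ and $\nu_n$.

**Lemma 2.1.**

(a) *On any line in $\Theta$, each of $l_\mu$ and $l_{n\mu}$ is either strictly convex or affine.*

(b) *$Dl(\theta_0)=0$. If $\|\theta\|_\infty\le R$, then $|D^2l(\theta)gh|\le C\|g\|_0\|h\|_0$, and $D^2l(\theta)hh\ge c\|h\|_0^2$ whenever $\int_Xh=0$.*

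*Proof.* (a) The second derivative in direction $h$ is an integral of variances plus $\mu\langle h,Wh\rangle$, so it is nonnegative. Changing $\theta$ does not change the null sets of $Q_t^\theta$ or $Q_{nt}^\theta$. Thus this derivative vanishes either for every $\theta$ or for none.

(b) The first claim follows from (2.1) and (2.2). The densities of $Q_t^\theta$ and $dF$ lie between positive constants. Hence $\operatorname{Var}_{Q_t^\theta}(h)=\min_aQ_t^\theta((h-a)^2)$ is comparable to $\min_a\|h-a\|_0^2$. This minimum is at most $\|h\|_0^2$, with equality when $\int_Xh=0$. The Cauchy–Schwarz inequality bounds the covariance. □

In particular, $\theta_0$ is the unique minimizer at $\mu=0$.

### 2.2. Convergence norms

For $0<\mu\le1$ define

$$\|h\|_{\mu,b}^2=\|h\|_0^2+\mu^b\|h\|_b^2.$$

The following facts are proved in the Appendix.

**Lemma 2.2.** *For $0<\mu\le1$:*

(a) *$\|h\|_{\mu,b}\le C\|h\|_{\mu,1}$ for $0\le b\le1$.*

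(b) *$\|h\|_\infty\le C\mu^{-\kappa/2}\|h\|_{\mu,\alpha}$. In particular, $\|h\|_\infty\le C\|h\|_\alpha$.*

(c) *$\|e^\theta h\|_{\mu,\alpha}\le e^{C\|\theta\|_\alpha}\|h\|_{\mu,\alpha}$.*

(d) *There is $f_\mu\in\Theta$ with $\mu\|f_\mu\|_1^2\le C\mu^p\|\theta_0\|_p^2$ and $\|f_\mu-\theta_0\|_b^2\le C\mu^{p-b}\|\theta_0\|_p^2$ for $0\le b\le p$.*

For a finite signed measure $\xi$ on $X$, introduce the dual norm

$$|\xi|_\mu=\sup\{\xi(h):\|h\|_{\mu,\alpha}\le1\}.$$

It is nonincreasing in $\mu$. By (b) it is bounded in terms of total variation:

$$|\xi|_\mu\le C\mu^{-\kappa/2}|\xi|_{TV}. \tag{2.3}$$

The corresponding inner product is $(\xi,\xi')_\mu=\iint K_\mu\,d\xi\,d\xi'$, where $K_\mu$ is the bounded reproducing kernel of $\|\cdot\|_{\mu,\alpha}$. This formula shows that the norms and inner products of the random measures below are measurable. Each probability statement about $\theta_{n\mu}$ will be proved by exhibiting a measurable event on which it holds.

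### 2.3. A bound on the first derivative

Put $G_n=\bar N-F$ and $dA_n=d\bar N/\bar y$, and define

$$\Delta_n(\mu)=|\nu_n-\nu|_\mu+\int|Q_{nt}-Q_t|_\mu\,dA_n(t)+|G_n(1)|+\int|G_n(t)|\,dt. \tag{2.4}$$

**Lemma 2.3.** *If $\|\theta\|_\alpha\le R$, $h\in\Theta$ and $0<\mu\le1$, then*

$$|Dl_n(\theta)h-Dl(\theta)h|\le C\Delta_n(\mu)\|h\|_{\mu,1}.$$

*Proof.* Write $a(t)=Q_t^\theta(h)$ and $a_n(t)=Q_{nt}^\theta(h)$. By (2.2),

$$Dl_n(\theta)h-Dl(\theta)h=-(\nu_n-\nu)(h)+\int a\,dG_n+\int(a_n-a)\,d\bar N.$$

The first term is at most $|\nu_n-\nu|_\mu\|h\|_{\mu,\alpha}$ in absolute value.

Since $\|\theta\|_\infty\le C$, Assumption A(iii) and the quotient rule give $|a|+|a'|\le C\|h\|_0$. Integration by parts then bounds the second term by

$$C\|h\|_0\Big\{|G_n(1)|+\int|G_n|\,dt\Big\}.$$

For the third term, note that $Q_t(e^\theta(h-a(t)))=0$. At a jump of $\bar N$, therefore,

$$a_n(t)-a(t)=\frac{(Q_{nt}-Q_t)\big(e^\theta(h-a(t))\big)}{Q_{nt}(e^\theta)}.$$

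The denominator is at least $c\bar y(t)$. By Lemma 2.2(c) and $|a(t)|\le C\|h\|_0$, the numerator is at most $C|Q_{nt}-Q_t|_\mu\|h\|_{\mu,\alpha}$ in absolute value. Integrate against $d\bar N$, add the three bounds, and apply Lemma 2.2(a). □

### 2.4. Existence and location of a minimizer

The next lemma serves for both components of the error.

**Lemma 2.4.** *Given $R$, there are $c_0,C_0>0$ with the following property. Let $L$ be $l$ or $l_n$, let $0<\mu\le1$, and let $\theta_*\in\Theta$ satisfy $\|\theta_*\|_\alpha\le R$. Suppose that $0\le\varepsilon<c_0\mu^{\alpha/2}$ and*

$$|Dl_\mu(\theta_*)h|+|DL(\theta)h-Dl(\theta)h|\le\varepsilon\|h\|_{\mu,1} \tag{2.5}$$

*for all $h,\theta\in\Theta$ with $\|\theta\|_\alpha\le R+1$. Then $L_\mu=L+\mu J$ has exactly one minimizer $\tilde\theta$ in $\Theta$, and $\|\tilde\theta-\theta_*\|_{\mu,1}\le C_0\varepsilon$.*

*Proof.* By Lemma 2.2(a), we may choose $c_1>0$ so that $\|h\|_\alpha\le1$ on the ball

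$$\mathcal B=\{h\in\Theta:\|h\|_{\mu,1}\le c_1\mu^{\alpha/2}\}.$$

For $h\in\mathcal B$, Lemma 2.1(b) and Assumption B(iii) give

$$Dl_\mu(\theta_*+h)h-Dl_\mu(\theta_*)h\ge c\|h\|_0^2+\mu\langle h,Wh\rangle\ge c_2\|h\|_{\mu,1}^2.$$

Combining this with (2.5),

$$DL_\mu(\theta_*+h)h\ge\|h\|_{\mu,1}\big(c_2\|h\|_{\mu,1}-\varepsilon\big),\qquad h\in\mathcal B. \tag{2.6}$$

Take $c_0=c_1c_2$. The right side is then positive on the boundary of $\mathcal B$, so a small inward move from any boundary point lowers $L_\mu(\theta_*+h)$.

This function of $h$ is continuous and convex, so it attains a minimum on the weakly compact set $\mathcal B$. The minimizing point $\tilde h$ must be interior. By convexity, $\tilde\theta=\theta_*+\tilde h$ is a global minimizer. The derivative vanishes there, and (2.6) gives $\|\tilde h\|_{\mu,1}\le\varepsilon/c_2$.

If there were a second minimizer, Lemma 2.1(a) would make $L_\mu$ constant on the entire line through the two. That line meets the boundary of $\theta_*+\mathcal B$, which contains no minimizer. □

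## 3. Error analysis

We apply Lemma 2.4 first to $l$ near $f_\mu$, and then to $l_n$ near $\theta_\mu$.

**Theorem 3.1** (Systematic error). *Under Assumptions A and B, part* (i) *of Theorem 1 holds.*

*Proof.* The case $\mu=0$ was settled after Lemma 2.1. For $\mu>0$, use Section 2 with $\alpha=(\kappa+p)/2$. Lemma 2.2(d) with $b=p$ shows that $\|f_\mu\|_\alpha$, and hence $\|f_\mu\|_\infty$, is bounded uniformly in $\mu$. By Lemmas 2.1(b) and 2.2(d), for $h\in\Theta$,

$$|Dl_\mu(f_\mu)h|\le C\|f_\mu-\theta_0\|_0\|h\|_0+C\mu\|f_\mu\|_1\|h\|_1\le C\mu^{p/2}\|\theta_0\|_p\|h\|_{\mu,1}.$$

Thus (2.5) holds with $L=l$, $\theta_*=f_\mu$ and $\varepsilon=C\mu^{p/2}\|\theta_0\|_p$. Since $p>\alpha$, there is $\mu_0\in(0,1)$ such that $\varepsilon<c_0\mu^{\alpha/2}$ for $0<\mu\le\mu_0$. For these $\mu$, the minimizer $\theta_\mu$ exists and is unique, and

$$\|\theta_\mu-f_\mu\|_b\le C\mu^{-b/2}\|\theta_\mu-f_\mu\|_{\mu,1}\le C\mu^{(p-b)/2}\|\theta_0\|_p.$$

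Adding the bound for $\|f_\mu-\theta_0\|_b$ gives (1.3). □

For the stochastic error, it remains to estimate $\Delta_n$.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_n$ be iid random signed measures on $X$, with average $\bar\xi$. Suppose that $E|\xi_1|_{TV}^2\le K$, and that $E\xi_1(h)=0$ and $E\xi_1(h)^2\le K\|h\|_0^2$ for bounded measurable $h$. For each $\eta\in(0,1]$,*

$$\sup_{0<\mu\le\eta}(n\mu^\kappa)^{1/2}|\bar\xi|_\mu\le C\Big(\frac1n\sum_i|\xi_i|_{TV}^2\Big)^{1/2}+V,$$

*where $V\ge0$ is a measurable function of $\xi_1,\dots,\xi_n$ with $EV\le CK^{1/2}\eta^{\kappa/4}$, and $C$ does not depend on $\eta$.*

*Proof.* Expand the square:

$$n|\bar\xi|_\mu^2=\frac1n\sum_i|\xi_i|_\mu^2+U(\mu),\qquad U(\mu)=\frac2n\sum_{i<j}(\xi_i,\xi_j)_\mu. \tag{3.1}$$

The summands of $U(\mu)$ are centered and uncorrelated, because each has conditional mean zero given either of its arguments. Let $g$ be the Riesz representer of $\xi_2$ for $\|\cdot\|_{\mu,\alpha}$. Then $(\xi_1,\xi_2)_\mu=\xi_1(g)$ and $\|g\|_0\le\|g\|_{\mu,\alpha}=|\xi_2|_\mu$. Conditioning on $\xi_2$ and using (2.3),

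$$EU(\mu)^2\le2E\xi_1(g)^2\le2KE|\xi_2|_\mu^2\le CK^2\mu^{-\kappa}. \tag{3.2}$$

Put $\rho_k=2^{-k}\eta$ and $V^2=2^\kappa\sum_{k\ge1}\rho_k^\kappa|U(\rho_k)|$. By (3.2),

$$EV^2\le CK\sum_{k\ge1}\rho_k^{\kappa/2}\le CK\eta^{\kappa/2}.$$

Every $\mu\in(0,\eta]$ lies in some interval $[\rho_k,2\rho_k]$. Monotonicity of the dual norm, (3.1) and (2.3) give

$$n\mu^\kappa|\bar\xi|_\mu^2\le2^\kappa n\rho_k^\kappa|\bar\xi|_{\rho_k}^2\le\frac Cn\sum_i|\xi_i|_{TV}^2+V^2.$$

Taking square roots completes the proof. □

**Lemma 3.3.** *For each $\eta\in(0,1]$,*

$$\sup_{0<\mu\le\eta}(n\mu^\kappa)^{1/2}\Delta_n(\mu)\le B_n+V_n(\eta).$$

*Here $B_n$ converges in probability to a finite constant $B$, and $V_n(\eta)\ge0$ satisfies $EV_n(\eta)\le C\eta^{\kappa/4}$. Neither $B_n$ nor $C$ depends on $\eta$.*

*Proof.* We obtain a bound of this form for each part of (2.4).

*The event measure.* By (1.1) and the boundedness of the intensity,

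$$E\Big\{\int h(x_i(t))\,dN_i(t)\Big\}^2\le C\int Q_t(h^2)\,dt\le C\|h\|_0^2.$$

In particular, $EN_i(1)^2<\infty$. Apply Lemma 3.2 to $\xi_i(h)=\int h(x_i(t))\,dN_i(t)-\nu(h)$, for which $\bar\xi=\nu_n-\nu$. We have $|\xi_i|_{TV}\le N_i(1)+F(1)$, and the average of the squares of these bounds converges by the law of large numbers.

*The terms in $G_n$.* Since $EG_n(t)^2\le EN_1(1)^2/n$, the variable $(n\eta^\kappa)^{1/2}\{|G_n(1)|+\int|G_n|\,dt\}$ has expectation at most $C\eta^{\kappa/2}\le C\eta^{\kappa/4}$.

*The risk sets.* The intensity of $\bar N$ is at most $C\bar y$. Hence (1.1) gives, for nonnegative predictable $H$,

$$E\int H\,dA_n\le C\int EH(t)\,dt. \tag{3.3}$$

For each $t$, apply Lemma 3.2 to $\xi_i=y_i(t)\delta_{x_i(t)}-Q_t$. These measures satisfy $|\xi_i|_{TV}\le2$ and $E\xi_i(h)^2\le k_2\|h\|_0^2$. The resulting variable $V_t$ is, by its construction, a Borel function of $t$ and $(x_i(t),y_i(t))_{i\le n}$, so it is predictable. Therefore

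$$\sup_{0<\mu\le\eta}(n\mu^\kappa)^{1/2}\int|Q_{nt}-Q_t|_\mu\,dA_n\le CA_n(1)+\int V_t\,dA_n,$$

and the last integral has expectation at most $C\eta^{\kappa/4}$ by (3.3). Finally, $c\le E\bar y\le\bar y+|\bar y-E\bar y|$, so

$$cA_n(1)\le\bar N(1)+\int|\bar y-E\bar y|\,dA_n.$$

By (3.3), the integral here has expectation $O(n^{-1/2})$. The right side thus converges in probability to $F(1)$. □

**Theorem 3.4** (Stochastic error). *Under Assumptions A and B, part* (ii) *of Theorem 1 holds with the $\mu_0$ of Theorem 3.1.*

*Proof.* Now take $\alpha$ as in part (ii). By (1.3) with $b=p$, the radius $R=\sup_{0<\mu\le\mu_0}\|\theta_\mu\|_\alpha$ is finite. Since $Dl_\mu(\theta_\mu)=0$ on $\Theta$, Lemma 2.3 gives (2.5) with $L=l_n$, $\theta_*=\theta_\mu$ and $\varepsilon=C_1\Delta_n(\mu)$, for a constant $C_1$.

Put $S_n(\eta)=B_n+V_n(\eta)$. Lemma 3.3 shows that $S_n(\mu_0)=O_p(1)$, so the event

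$$C_1S_n(\mu_0)<c_0(n\mu_n^{\alpha+\kappa})^{1/2}$$

has probability tending to one. On this event, $\varepsilon<c_0\mu^{\alpha/2}$ for every $\mu\in[\mu_n,\mu_0]$. Lemmas 2.4 and 2.2(a) then show that each $\theta_{n\mu}$ exists, is unique, and satisfies

$$\|\theta_{n\mu}-\theta_\mu\|_b\le C\mu^{-b/2}\Delta_n(\mu).$$

On the same event, for any $\eta\in[\mu_n,\mu_0]$,

$$\sup_{\mu_n\le\mu\le\eta}Z_n(\mu)\le CS_n(\eta)^2.$$

The choice $\eta=\mu_0$ gives (1.4). If $\eta_n\to0$, then $S_n(\eta_n)\to B$ in probability, which gives (1.5) with $M=C(B+1)^2$. □

## Appendix

**Sobolev inequalities.** We use the extension theorem in the following form. For a bounded domain $X$ with smooth boundary, there is a linear map $T$ such that $Th$ extends $h$ to $\mathbb R^d$ and

$$\int w^b|\widehat{Th}|^2\,d\omega\le C\|h\|_b^2,\qquad0\le b\le1.$$

Stein (1970, Chapter VI, Theorem 5) constructs one operator for all integer orders, and interpolation gives the intermediate orders; see also Triebel (1978, Section 4.2). The Fourier arguments below are standard.

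*Proof of Lemma 2.2.* (a) Integrate the inequality $(\mu w)^b\le1+\mu w$ against $|\widehat{Th}|^2$.

(b) Fourier inversion and the Cauchy–Schwarz inequality give

$$\|h\|_\infty^2\le C\|\widehat{Th}\|_{L_1}^2\le C\|h\|_{\mu,\alpha}^2\int\frac{d\omega}{1+\mu^\alpha|\omega|^{2m\alpha}}=C\mu^{-\kappa}\|h\|_{\mu,\alpha}^2.$$

The integral is finite because $2m\alpha>d$, and its dependence on $\mu$ follows by scaling. At $\mu=1$ we also obtain $\|\widehat{Th}\|_{L_1}\le C\|h\|_\alpha$, so $h$ has a continuous version.

(c) The function $T\theta\cdot Th$ extends $\theta h$. Since

$$w^{\alpha/2}(\omega+\omega')\le C\{w^{\alpha/2}(\omega)+w^{\alpha/2}(\omega')\},$$

Young's convolution inequality yields

$$\|\theta h\|_\alpha\le C\big(\|\theta\|_\alpha\|\widehat{Th}\|_{L_1}+\|\widehat{T\theta}\|_{L_1}\|h\|_\alpha\big)\le C\|\theta\|_\alpha\|h\|_\alpha.$$

Also $\|\theta h\|_0\le\|\theta\|_\infty\|h\|_0\le C\|\theta\|_\alpha\|h\|_0$. Together these give $\|\theta h\|_{\mu,\alpha}\le C\|\theta\|_\alpha\|h\|_{\mu,\alpha}$. Iterate this inequality and sum the exponential series.

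(d) Let $f$ be the restriction to $X$ of the function whose Fourier transform is $\widehat{T\theta_0}\,1_{\{\mu w\le1\}}$. Where $\mu w\le1$, we have $\mu w\le\mu^pw^p$. Where $\mu w>1$, we have $w^b\le\mu^{p-b}w^p$ for $b\le p$. Thus $f$ satisfies both required bounds. Since $\int_X\theta_0=0$, the mean of $f$ over $X$ has absolute value at most $C\|f-\theta_0\|_0\le C\mu^{p/2}\|\theta_0\|_p$. Subtracting this mean preserves both bounds and gives $f_\mu\in\Theta$. □

**The restriction in (1.5).** The following example plays no part in the proof of Theorem 1. It shows that a fixed constant cannot be asserted for smoothing parameters that do not tend to zero.

**Example A.1.** Take $X=(0,1)$, $m=2$, $p=1$, $J(\theta)=\frac12\int(\theta'')^2$, $\theta_0=0$, $\lambda_0=1$ and $y_i\equiv1$. Let $x_i$ be uniform on $X$ and constant in time, and let $b=\alpha\in(1/4,3/8)$. This model satisfies the assumptions of O'Sullivan (1993), and $\theta_\mu=0$ for every $\mu$.

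The counts $N_i(1)$ are Poisson with mean one and are independent of the covariates. For $h(x)=x-\frac12$, the central limit theorem shows that

$$\sqrt n\,Dl_n(0)h=-n^{-1/2}\sum_ih(x_i)\{N_i(1)-\bar N(1)\}$$

converges in distribution to a centered normal law with variance $1/12$.

Because $h''=0$, any minimizer satisfies $Dl_n(\theta_{n\mu})h=0$. The mean value theorem and the sample version of (2.2) therefore give

$$\sqrt n\,|Dl_n(0)h|\le\sqrt n\,\bar N(1)\|\theta_{n\mu}\|_\infty\le C\bar N(1)\mu^{-(\alpha+\kappa)/2}Z_n(\mu)^{1/2}.$$

If $\mu_{*n}$ does not tend to zero, it is bounded away from zero along a subsequence. Since $\bar N(1)\to1$ in probability and the normal law has unbounded support, $P\{Z_n(\mu_{*n})\le M\}$ cannot tend to one for any finite $M$. □
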